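# Complete Axiomatizations for Knowledge of Unawareness

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Rêgo [2009] model an agent who is unsure whether she is aware of everything by combining quantification over formulas with a language that varies between worlds. Their main theorem asserts that a certain axiom system for explicit knowledge is complete under every combination of reflexivity, transitivity, and the Euclidean property. We show that the system is complete only for equivalence relations, and that a guarded Barcan axiom yields strong completeness for every combination. We then drop their assumption that awareness is generated by primitive propositions. For agents who know what they are aware of, we axiomatize explicit knowledge with arbitrary awareness sets, for every combination except the Euclidean property alone. Finally, we axiomatize the language with implicit knowledge, with or without either assumption on awareness, except when the relations are merely Euclidean and agents know what they are aware of. Throughout, there are countably infinitely many primitive propositions, and strong completeness concerns sets of sentences that leave infinitely many of them unused.

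## 1 INTRODUCTION

Possible-worlds models of knowledge take for granted that agents can conceive of every fact in the model. Fagin and Halpern [1988] avoid this by giving each agent, at each world, a set of formulas that she is aware of. She knows a formula *implicitly* if it holds wherever she thinks she might be, and *explicitly* if she is also aware of it. Two assumptions connect this approach with the models used in economics [Modica and Rustichini 1999; Halpern 2001; Heifetz, Meier, and Schipper 2006]: awareness is generated by primitive propositions (*agpp*), and agents know what they are aware of (*ka*).

Halpern and Rêgo [2006] added quantifiers, so that an agent can know that there is something she is unaware of. In a second paper [2009] (HR from now on), they let the language depend on the world, so that she can also be uncertain about this. Assuming *agpp* and *ka*, HR's Theorem 4.1 asserts that their axioms for explicit knowledge are sound and complete for each of the eight combinations of reflexivity, transitivity, and the Euclidean property. They axiomatize implicit knowledge only for equivalence relations, and they leave open the treatment of notions of awareness for which *agpp* fails.

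In this paper, we correct and extend HR's theorem.

- Their system is incomplete in six of the eight cases, namely whenever the relations need not be equivalence relations (Theorem 3.1). Replacing two of their axioms by one guarded Barcan axiom gives strong completeness in all eight (Theorem 4.1).
- Assuming only *ka*, we give a strongly complete system for explicit knowledge with arbitrary awareness sets, for every combination except the Euclidean property alone (Theorem 4.2).
- For the language with implicit knowledge, we give a strongly complete system for every combination of the three relational conditions, *agpp*, and *ka*, except when the relations are merely Euclidean and *ka* is assumed (Theorem 4.3). In that case our system is provably incomplete (Proposition 4.4).

Strong completeness is meant in the sense defined in Section 2. All our completeness proofs use one construction. We grow a tree of maximal consistent sets, each with its own vocabulary, and pass each new witness for a quantifier along the edges in both directions.

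The closest earlier results, besides HR, are those of Halpern and Rêgo [2006], who axiomatize implicit knowledge with arbitrary awareness sets when all worlds share one language. Halpern [2001] studies axioms for explicit knowledge without quantifiers. Halpern and Piermont [2019] use HR's Barcan axiom in a richer logic; they assume equivalence relations, so our counterexample does not apply to them.

We also borrow from modal logic. Relativizing quantifiers to an existence predicate is standard [Hughes and Cresswell 1996], as is building a model step by step [Blackburn, de Rijke, and Venema 2001]. Lemma A.7 adapts Prior's [1956] derivation of the Barcan formula in S5. Our axiom Cl is modeled on the axiom with which Shehtman [2023] completes quantified K5, and Lemma A.1 generalizes HR's substitution argument.

Section 2 reviews HR's logic, and Section 3 gives the counterexample. The new axiomatizations are in Section 4, and Section 5 discusses what remains open. Proofs are in the appendix.

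## 2 THE HR MODEL

Fix $n\ge1$ agents, a countably infinite set $\Phi$ of primitive propositions, and a countably infinite set of variables. The language $\mathcal L^{K,X,A}$ is built from these using $\neg$, $\wedge$, $\forall x$, and the operators $K_i$ (implicit knowledge), $X_i$ (explicit knowledge), and $A_i$ (awareness). The language $\mathcal L^{X,A}$ omits $K_i$, and $\mathcal L^K$ omits $X_i$ and $A_i$. The other connectives and $\exists$ are the usual abbreviations, and $\top$ is $\forall x(x\vee\neg x)$.

A *sentence* is a formula of the language under discussion with no free variables. Let $\Phi(\varphi)$ be the set of primitive propositions in $\varphi$. We say that $\varphi$ is *over* $V$ if $\Phi(\varphi)\subseteq V$, and *pure* if $\Phi(\varphi)=\emptyset$. When the variable $x$ is understood, $\varphi(\psi)$ is the result of substituting $\psi$ for its free occurrences.

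An *extended awareness structure*, or just *structure*, is a tuple $M=(S,L,\pi,\mathcal K_1,\dots,\mathcal K_n,\mathcal A_1,\dots,\mathcal A_n)$. Each world $s\in S$ has a nonempty vocabulary $L(s)\subseteq\Phi$ and a truth assignment $\pi(s,\cdot)$. For each agent $i$, it has a set $\mathcal K_i(s)\subseteq S$ of *successors* and a set $\mathcal A_i(s)$ of sentences over $L(s)$.

A sentence is *defined* at $s$ if it is over $L(s)$. Undefined sentences are not true. For defined sentences, the Boolean clauses are classical, and

- $K_i\varphi$ is true at $s$ iff $\varphi$ is true at every world in $\mathcal K_i(s)$;
- $A_i\varphi$ is true at $s$ iff $\varphi\in\mathcal A_i(s)$;
- $X_i\varphi$ is true at $s$ iff both of these conditions hold;
- $\forall x\varphi$ is true at $s$ iff $\varphi(\psi)$ is true at $s$ for every quantifier-free sentence $\psi$ over $L(s)$.

The recursion is on the number of quantifiers, and then on length.

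A structure satisfies *agpp* if $\varphi\in\mathcal A_i(s)$ exactly when $\Phi(\varphi)\subseteq\mathcal A_i(s)$. It satisfies *ka* if $\mathcal A_i(u)=\mathcal A_i(s)$ whenever $u\in\mathcal K_i(s)$. Let $r,t,e$ stand for reflexive, transitive, and Euclidean, where the last means that $u,v\in\mathcal K_i(s)$ implies $v\in\mathcal K_i(u)$. For $C\subseteq\{r,t,e\}$ and $B\subseteq\{agpp,ka\}$, let $\mathcal N^{C,B}$ be the class of structures with the properties in $C\cup B$. HR study $\mathcal N^C=\mathcal N^{C,\{agpp,ka\}}$.

A sentence is *valid* in a class if it is true wherever it is defined. A system is *strongly complete* for a class if every consistent set of sentences that leaves infinitely many primitive propositions unused is satisfied at some world of a structure in the class. This implies completeness. Some proviso is needed: under *agpp*, the set $\{A_1p:p\in\Phi\}\cup\{\neg\forall xA_1x\}$ is finitely satisfiable but unsatisfiable.

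All lines of a proof are sentences. Every system in this paper contains the following *basic* axioms and rules.

**Prop.** Instances of propositional tautologies.

**1$_\forall$.** $\forall x\varphi\Rightarrow\varphi(\psi)$, for $\psi$ a quantifier-free sentence.

**K$_\forall$.** $\forall x(\varphi\Rightarrow\psi)\Rightarrow(\forall x\varphi\Rightarrow\forall x\psi)$.

**N$_\forall$.** $\varphi\Rightarrow\forall x\varphi$, for $\varphi$ a sentence.

**MP.** From $\varphi$ and $\varphi\Rightarrow\psi$, infer $\psi$.

**Gen$_\forall$.** From $\varphi(q)$, infer $\forall x\varphi$, where $q\in\Phi-\Phi(\varphi)$.

The modal axioms have two readings. In the *$X$-reading*, $\Box_i$ is $X_i$ and $D_i\varphi$ is $A_i\varphi$. In the *$K$-reading*, $\Box_i$ is $K_i$ and $D_i\varphi$ is $K_i(\varphi\vee\neg\varphi)$, which HR write as $A_i^*\varphi$. In both readings, let
$$\Diamond_i\varphi:=D_i\varphi\wedge\neg\Box_i\neg\varphi .$$
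The system $\mathrm{Core}^C$ adds the following to the basic axioms and rules.

**K.** $\Box_i\varphi\wedge\Box_i(\varphi\Rightarrow\psi)\Rightarrow\Box_i\psi$.

**D0.** $\Box_i\varphi\Rightarrow D_i\varphi$.

**DGPP.** $D_i\varphi\Leftrightarrow\bigwedge_{p\in\Phi(\varphi)}D_ip$, where the empty conjunction is $\top$.

**Gen.** From $\varphi$, infer $D_i\varphi\Rightarrow\Box_i\varphi$.

**T** (if $r\in C$). $\Box_i\varphi\Rightarrow\varphi$.

**4** (if $t\in C$). $\Box_i\varphi\Rightarrow\Box_i\Box_i\varphi$.

**5** (if $e\in C$). $\neg\Box_i\varphi\wedge D_i\varphi\Rightarrow\Box_i\neg\Box_i\varphi$.

HR's system for $\mathcal L^{X,A}$, which we call $\mathrm{HR}^C$, consists of $\mathrm{Core}^C$ and three more axioms, all in the $X$-reading.

**KA.** $A_i\varphi\Rightarrow\Box_iA_i\varphi$.

**Barcan$^*_X$.** $A_i\forall x\varphi\wedge\forall x(A_ix\Rightarrow X_i\varphi)\Rightarrow X_i(\forall xA_ix\Rightarrow\forall x\varphi)$.

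**FA$^*_X$.** $\forall x\neg A_ix\Rightarrow X_i\forall x\neg A_ix$.

## 3 INCOMPLETENESS OF THE HR AXIOMS

KA says that awareness does not shrink on passing to a successor. The task of saying that it does not grow falls to the other two axioms. But Barcan$^*_X$ constrains only successors where the agent is aware of everything, and FA$^*_X$ applies only where she is aware of no primitive proposition. Neither covers the intermediate case.

Consider the sentence
$$\Diamond_1\exists x\bigl(A_1x\wedge(x\wedge\neg X_1x)\bigr)\Rightarrow\exists x\,\Diamond_1(x\wedge\neg X_1x).\tag{1}$$
It says that if agent 1 considers it possible that she is aware of an unknown truth, then there is a particular formula that she thinks might be an unknown truth. Under *agpp* and *ka* it is valid, since a witness at a successor is a formula that she is already aware of.

Now let $M_0$ have worlds $s,u,v$, each with vocabulary $\{p,q,q'\}$. Let $p$ be true everywhere, $q$ true only at $u$, and $q'$ false everywhere. Every agent's awareness is generated by $\{p\}$ at $s$, and by $\{p,q\}$ at $u$ and $v$. Put $\mathcal K_i(u)=\mathcal K_i(v)=\{u,v\}$. Put $\mathcal K_i(s)=\{s,u,v\}$ if $r\in C$, and $\mathcal K_i(s)=\{u,v\}$ otherwise. Unless $\{r,e\}\subseteq C$, these relations have the properties in $C$.

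The antecedent of (1) is true at $s$, as $q$ shows at $u$. By induction, each quantifier-free sentence $\psi$ over $\{p\}$ has the same truth value at all three worlds, so $\psi\wedge\neg X_1\psi$ is false everywhere. These are the only quantifier-free sentences that agent 1 is aware of at $s$. Thus (1) fails at $s$. Although $M_0$ violates *ka*, we show in the appendix that it validates every theorem of $\mathrm{HR}^C$. This gives one direction of the following result.

**Theorem 3.1:** *$\mathrm{HR}^C$ is complete for $\mathcal L^{X,A}$ with respect to $\mathcal N^C$ if and only if $\{r,e\}\subseteq C$.*

The gap in HR's proof is in the construction of a successor of a maximal consistent set. The agent is declared unaware of all the new primitive propositions, so a sentence $\exists x(A_ix\wedge\varphi)$ in the successor may be left without a witness.

## 4 AXIOMATIZATION

An *$i$-awareness formula* has the form $\exists y_1\cdots\exists y_kA_i\alpha$, where $k\ge0$. An *$i$-guard* is a pure $i$-awareness formula with exactly one free variable. Examples are $A_ix$ and $\exists yA_i(x\wedge y)$. If $g$ is an $i$-guard and $g(\psi)$ holds, then $\psi$ occurs inside a sentence that $i$ is aware of. The *guarded Barcan* axiom is

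**GB.** $\Diamond_i\exists x(g\wedge\varphi)\Rightarrow\exists x\Diamond_i\varphi$, for $g$ an $i$-guard with free variable $x$.

Let $\mathrm{AX}_X^C$ consist of $\mathrm{Core}^C$, KA, and the instances of GB with $g=A_ix$, in the $X$-reading.

**Theorem 4.1:** *For every $C\subseteq\{r,t,e\}$, $\mathrm{AX}_X^C$ is sound and strongly complete for $\mathcal L^{X,A}$ with respect to $\mathcal N^C$.*

Without *agpp*, even K and KA fail for $X_i$, because the agent need not be aware of the formulas in their conclusions. We need a way of describing her successors that does not pass through formulas she is aware of. For this purpose we define a relation $\rho\leadsto_i\chi$, meaning roughly that $\rho$ guarantees $\chi$ at every successor.

Suppose that $C\ne\{e\}$. Since reflexive Euclidean relations are transitive, we may assume here that $e\in C$ implies $t\in C$. Let $\leadsto_i$ be the least relation on formulas of $\mathcal L^{X,A}$ satisfying these conditions:

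1. $a\leadsto_i a$ and $\neg a\leadsto_i\neg a$ for every $i$-awareness formula $a$.
2. $X_i\alpha\leadsto_i\alpha$. If $t\in C$, then $X_i\alpha\leadsto_iX_i\alpha$. If $e\in C$, then $\neg X_i\alpha\leadsto_i\neg X_i\alpha$.
3. If $\rho\leadsto_i\chi$ and $\rho'\leadsto_i\chi'$, then $\rho\wedge\rho'\leadsto_i\chi\wedge\chi'$ and $\rho\vee\rho'\leadsto_i\chi\vee\chi'$.
4. If $\rho\leadsto_i\chi$ and $g$ is an $i$-guard with free variable $x$, then $\exists x(g\wedge\rho)\leadsto_i\exists x(g\wedge\chi)$ and $\forall x(g\Rightarrow\rho)\leadsto_i\forall x(g\Rightarrow\chi)$.

This relation is decidable, and related formulas have the same free variables and primitive propositions. The *transfer rule* is

**Tr.** From $\chi\Rightarrow\psi$, infer $\bigl(\rho\wedge\bigwedge_{p\in\Phi(\rho)}g_p(p)\wedge A_i\psi\bigr)\Rightarrow X_i\psi$, where $\rho\leadsto_i\chi$ and each $g_p$ is an $i$-guard.

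Its simplest case is the familiar principle that an agent explicitly knows those consequences of her explicit knowledge that she is aware of. The fourth clause builds in both directions of the Barcan principle. Let $\mathrm{AX}_{\mathrm{Tr}}^C$ consist of the basic axioms and rules, D0, Tr, and, if $r\in C$, T, in the $X$-reading.

**Theorem 4.2:** *For every $C\subseteq\{r,t,e\}$ other than $\{e\}$, $\mathrm{AX}_{\mathrm{Tr}}^C$ is sound and strongly complete for $\mathcal L^{X,A}$ with respect to $\mathcal N^{C,\{ka\}}$.*

For implicit knowledge we use the $K$-reading and the following axioms.

**A0.** $X_i\varphi\Leftrightarrow K_i\varphi\wedge A_i\varphi$.

**Def.** $\neg D_i\varphi\Rightarrow\neg K_i\neg\top$.

**Cl.** $K_i\forall x_1\cdots\forall x_k\bigl(K_i\varphi\Rightarrow(\varphi\wedge K_iK_i\varphi)\bigr)$, for $\varphi$ pure.

**AGPP.** $A_i\varphi\Leftrightarrow\bigwedge_{p\in\Phi(\varphi)}A_ip$.

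**NKA$^*$.** $\neg A_i\varphi\wedge D_i\varphi\Rightarrow K_i\neg A_i\varphi$.

Def says that a sentence can be undefined at a successor only if there is a successor. Cl says that successors obey T and 4, even for sentences outside the current vocabulary. Let $\mathrm{AX}_K^{C,B}$ consist of $\mathrm{Core}^C$, A0, and Def, together with

- Cl, if $e\in C$;
- AGPP, if $agpp\in B$;
- KA, NKA$^*$, and GB, if $ka\in B$.

**Theorem 4.3:** *Let $C\subseteq\{r,t,e\}$ and $B\subseteq\{agpp,ka\}$.*

*(a) $\mathrm{AX}_K^{C,B}$ is sound for $\mathcal L^{K,X,A}$ with respect to $\mathcal N^{C,B}$. It is strongly complete if $C\neq\{e\}$ or $ka\notin B$.*

*(b) For all $C$ and $B$, $\mathrm{AX}_K^{C,\emptyset}$ without A0 is sound and strongly complete for $\mathcal L^K$ with respect to $\mathcal N^{C,B}$.*

The exception in (a) cannot be removed.

**Proposition 4.4:** *If $ka\in B$, then $\mathrm{AX}_K^{\{e\},B}$ is incomplete with respect to $\mathcal N^{\{e\},B}$.*

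## 5 DISCUSSION

The cases where HR's system is incomplete include the usual models of belief. For example, Halpern and Piermont [2020] build on HR's framework with relations that are transitive, Euclidean, and *serial* (every world has a successor). Theorems 4.1 and 4.3 extend to serial structures on adding $\neg\Box_i\neg\top$, since every world in our constructions then has a successor. Adding this axiom does not rescue $\mathrm{HR}^C$: the structure $M_0$ is serial, and the proof of Theorem 3.1 can be restricted to serial structures.

Theorem 4.2 imposes no closure conditions on awareness. It therefore gives a base logic for the computational notions of awareness that HR ask about, provided that *ka* holds, but it does not single out any particular such notion.

We have not found complete systems for merely Euclidean relations with *ka*, either for $\mathcal L^{K,X,A}$ or for $\mathcal L^{X,A}$ without *agpp*. The proof of Proposition 4.4 illustrates the difficulty. Two successors of a world can be linked both through that world and through vocabulary that it lacks, so the constraints on them no longer form a tree.

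## A PROOFS

We start with soundness. Let $h$ map $\Phi$ to quantifier-free sentences, with every primitive proposition in its range, and extend $h$ to formulas by substitution. The *pullback* $M^h$ has the worlds and relations of $M$, with
$$L^h(s)=\{p:h(p)\text{ is over }L(s)\},\qquad\mathcal A_i^h(s)=\{\sigma:h(\sigma)\in\mathcal A_i(s)\}.$$
It makes $p$ true at $s$ iff $h(p)$ is true at $s$ in $M$.

**Lemma A.1:** *A sentence $\sigma$ is defined (resp., true) at $(M^h,s)$ iff $h(\sigma)$ is defined (resp., true) at $(M,s)$.*

**Proof:** The claim about definedness is immediate. The claim about truth follows by induction along the truth definition. For the quantifier case, note that $h(\varphi(\psi))=h(\varphi)(h(\psi))$, and that $h$ maps the quantifier-free sentences over $L^h(s)$ onto those over $L(s)$. ∎

**Corollary A.2:** *In a class closed under pullbacks, the basic axioms are valid and the basic rules preserve validity.*

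**Proof:** The axioms are clearly valid. Any assignment of quantifier-free sentences to the finite set $\Phi(\varphi)$ extends to a map $h$ as above. So, by Lemma A.1, such substitutions preserve validity. This gives Gen$_\forall$.

For MP, suppose that $\varphi$ and $\varphi\Rightarrow\psi$ are valid and that $\psi$ is defined at $s$. Obtain $\varphi'$ by replacing each member of $\Phi(\varphi)-L(s)$ by a member of $L(s)$. Then $\varphi'$ and $\varphi'\Rightarrow\psi$ are valid and defined at $s$, so $\psi$ is true there. ∎

Each class $\mathcal N^{C,B}$ is closed under pullbacks. For *agpp*, this uses $\Phi(h(\sigma))=\bigcup_{p\in\Phi(\sigma)}\Phi(h(p))$.

**Lemma A.3:** *Let $C\neq\{e\}$, $M\in\mathcal N^{C,\{ka\}}$, and $u\in\mathcal K_i(s)$. Let $G$ be the set of primitive propositions occurring in members of $\mathcal A_i(s)$. If $\rho\leadsto_i\chi$ are sentences over $G$ and $\rho$ is true at $s$, then $\chi$ is true at $u$.*

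**Proof:** By *ka*, $G\subseteq L(s)\cap L(u)$. We use induction on the definition of $\leadsto_i$, allowing free variables to be replaced by arbitrary quantifier-free sentences over $G$.

A sentence $\exists\bar yA_i\alpha$ over $G$ holds at $s$ iff some instance of $\alpha$ is in $\mathcal A_i(s)$, and likewise at $u$. This gives clause 1. The first two parts of clause 2 follow from the semantics, *ka*, and transitivity. If $\neg X_i\alpha$ holds at $s$, then either $\alpha\notin\mathcal A_i(s)=\mathcal A_i(u)$, or $\alpha$ is not true at some $v\in\mathcal K_i(s)$. In the latter case, $v\in\mathcal K_i(u)$ by the Euclidean property. Either way, $\neg X_i\alpha$ holds at $u$.

Clause 3 is immediate. For clause 4, the quantifier-free sentences $\psi$ for which $g(\psi)$ holds are the same at $s$ and $u$, and all are over $G$. ∎

**Proposition A.4:** *The systems in Theorems 4.1–4.3 are sound.*

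**Proof:** In the $K$-reading, $D_i\varphi$ holds at $s$ iff $\varphi$ is defined at $s$ and all its successors. In the $X$-reading, $D_i\varphi$ implies this, provided that *agpp* holds and awareness does not shrink on passing to a successor. In either setting, $\Box_i\varphi$ (resp., $\Diamond_i\varphi$) holds iff $D_i\varphi$ holds and $\varphi$ is true at every (resp., some) successor.

The modal axioms and rule of $\mathrm{Core}^C$ follow directly, as does KA when awareness does not shrink. A0 and Def hold in every structure, AGPP holds under *agpp*, and NKA$^*$ holds under *ka*. For Cl, if $\mathcal K_i$ is Euclidean and $u\in\mathcal K_i(s)$, then $u\in\mathcal K_i(u)$ and $\mathcal K_i(v)=\mathcal K_i(u)$ for all $v\in\mathcal K_i(u)$.

If the antecedent of GB holds at $s$, then $g(\psi)\wedge\varphi(\psi)$ holds at some successor $u$, for some $\psi$. So $\psi$ occurs in a member of $\mathcal A_i(u)=\mathcal A_i(s)$. Hence $D_i\psi$ holds at $s$, by *ka* in the $K$-reading and by *agpp* in the $X$-reading. Together with the antecedent, this gives $D_i\varphi(\psi)$, and so $\Diamond_i\varphi(\psi)$.

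Finally, suppose that the premise of Tr is valid and that the antecedent of its conclusion holds at $s$. The guards ensure that Lemma A.3 applies, so $\chi$ is true at every successor. By *ka*, $\psi$ is defined at every successor, and so it is true there. ∎

We now develop the construction used for completeness. Fix one of our systems. Write $\Gamma\vdash\varphi$ if some finite conjunction of members of $\Gamma$ provably implies $\varphi$. The basic axioms and rules give $\vdash\theta(\psi)\Rightarrow\exists x\theta$ for quantifier-free sentences $\psi$, and also the following.

**(Q)** Suppose that $c\in\Phi$ occurs in neither $\Gamma$ nor $\theta$. If $\Gamma\vdash\theta(c)$, then $\Gamma\vdash\forall x\theta$. Hence, if $\Gamma\cup\{\exists x\theta\}$ is consistent, so is $\Gamma\cup\{\theta(c)\}$.

When we write a given sentence as $\theta(c)$, we obtain $\theta$ by replacing all occurrences of $c$ by a variable $x$ that is new to the sentences being considered. We never rename bound variables, since awareness can depend on them.

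A *theory* with vocabulary $V$, where $\Phi-V$ is infinite, is a consistent set of sentences over $V$ that contains $\varphi$ or $\neg\varphi$ for each sentence $\varphi$ over $V$. We write $L(\Gamma)$ for the vocabulary of $\Gamma$; it may be empty. Every consistent set over such a $V$ extends to a theory with vocabulary $V$. A theory contains all its consequences over its vocabulary. If $\Gamma\subseteq\Gamma'$ are theories, they agree on sentences over $L(\Gamma)$.

A theory $\Gamma$ is *saturated* if $\neg\forall x\theta\in\Gamma$ implies $\neg\theta(q)\in\Gamma$ for some $q\in L(\Gamma)$. Its vocabulary is then nonempty, since $\vdash\neg\forall x\,x$. A *$c$-extension* of $\Gamma$ is a theory $\Gamma'\supseteq\Gamma$ with $L(\Gamma')\subseteq L(\Gamma)\cup\{c\}$; this includes $\Gamma$ itself. Let $\Gamma/\Box_i=\{\varphi:\Box_i\varphi\in\Gamma\}$.

Call a relation $R_i$ between theories *adequate* if it has the following properties.

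- **(N1)** If $D_i\varphi\in\Gamma$ and $\Box_i\varphi\notin\Gamma$, then $\Gamma R_i\Delta$ for some $\Delta$ with $\neg\varphi\in\Delta$ and $L(\Delta)\subseteq L(\Gamma)$.
- **(N2)** Let $\Gamma R_i\Delta$ and $c\notin L(\Gamma)\cup L(\Delta)$. For each $c$-extension $\Gamma'$ of $\Gamma$, there is a $c$-extension $\Delta'$ of $\Delta$ with $\Gamma'R_i\Delta'$. Conversely, for each such $\Delta'$ there is such a $\Gamma'$.
- **(N3)** If two increasing sequences of theories are related term by term, and their unions are theories, then the unions are related.

Let $I$ be a set of agents. An *$I$-network* is a countable rooted tree with a theory $\Gamma_u$ at each node $u$ and an agent in $I$ on each edge, such that $\Gamma_uR_i\Gamma_v$ whenever $v$ is an $i$-child of $u$. It is *perfect* if all its theories are saturated and, whenever $i\in I$, $D_i\varphi\in\Gamma_u$, and $\Box_i\varphi\notin\Gamma_u$, some $i$-child $v$ of $u$ has $\neg\varphi\in\Gamma_v$.

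**Lemma A.5:** *Suppose that $R_i$ is adequate for each $i\in I$. Let $N\subseteq\Phi$ be infinite and disjoint from the vocabularies of a given $I$-network. Then the network can be made perfect by adding nodes and enlarging theories, with all new primitive propositions taken from $N$.*

**Proof:** Set aside an infinite part of $N$ that will never be used, leaving infinitely many elements available. Reserve countably many names for new nodes. List all pairs consisting of a node name and a sentence, with each pair occurring infinitely often, and process the list in order.

For a pair $(u,\neg\forall x\theta)$ with $\neg\forall x\theta\in\Gamma_u$, choose an available $c\in N$ not yet used. By (Q), $\Gamma_u\cup\{\neg\theta(c)\}$ extends to a theory with vocabulary $L(\Gamma_u)\cup\{c\}$. Now replace every other theory by a $c$-extension, by induction on the distance from $u$ in the undirected tree. Each other node has exactly one neighbor closer to $u$, and (N2) supplies an extension that respects the edge to that neighbor.

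For a pair $(u,\Box_i\varphi)$ with $i\in I$, $D_i\varphi\in\Gamma_u$, and $\Box_i\varphi\notin\Gamma_u$, add a child using (N1). Ignore all other pairs.

Finally, take unions at each node. These are theories, and the result is a network by (N3). Each requirement for perfection arises at a finite stage and is met at a later one. ∎

Given a family $(\Gamma_u)_{u\in S}$ of saturated theories and relations $\mathcal K_i$ on $S$, define a structure as follows. Put $L(u)=L(\Gamma_u)$, make $p$ true at $u$ iff $p\in\Gamma_u$, and put $\mathcal A_i(u)=\{\sigma:A_i\sigma\in\Gamma_u\}$. The structure satisfies *agpp* if the system contains AGPP, which is DGPP in the $X$-reading. For $\mathcal L^K$, instead let $\mathcal A_i(u)$ consist of the pure sentences, so that both *agpp* and *ka* hold.

**Lemma A.6:** *Suppose that the following hold for all $u$, $i$, and sentences $\varphi$ over $L(u)$.*

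- **(T1)** *If $\Box_i\varphi\in\Gamma_u$, then $\varphi\in\Gamma_v$ for all $v\in\mathcal K_i(u)$.*
- **(T2)** *If $\Box_i\varphi\notin\Gamma_u$ and, in the $X$-reading, $A_i\varphi\in\Gamma_u$, then $\varphi\notin\Gamma_v$ for some $v\in\mathcal K_i(u)$.*

*Then a sentence is true at $u$ iff it belongs to $\Gamma_u$.*

**Proof:** Both sides fail for sentences not over $L(u)$. For the others, use induction along the truth definition. The Boolean and awareness cases are immediate, and the quantifier case follows from 1$_\forall$ and saturation. The case of $\Box_i$ follows from (T1) and (T2), together with D0 in the $X$-reading. In the $K$-reading, A0 then handles $X_i$. ∎

We next define adequate relations for the systems containing $\mathrm{Core}^C$. From now on we omit the agent subscript where possible. These systems have the following derived rule.

**(M)** If $\vdash\varphi_1\wedge\dots\wedge\varphi_k\Rightarrow\psi$, then $\vdash\Box\varphi_1\wedge\dots\wedge\Box\varphi_k\wedge D\psi\Rightarrow\Box\psi$.

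To see this, let $\chi$ be $\varphi_1\Rightarrow(\cdots\Rightarrow(\varphi_k\Rightarrow\psi))$. By D0 and DGPP, the antecedent implies $D\chi$. Now apply Gen, and then K repeatedly.

Let $V(\Gamma)=\{p:Dp\in\Gamma\}$. Then $D\varphi\in\Gamma$ iff $\varphi$ is over $V(\Gamma)$. The set $\Gamma/\Box$ consists of sentences over $V(\Gamma)$, contains $\top$, and is closed under conjunction.

In the $K$-reading with $e\in C$, call $\Gamma$ *partitional* (for the agent in question) if it contains all the pure sentences $\forall\bar x(K\varphi\Rightarrow(\varphi\wedge KK\varphi))$. By 1$_\forall$, it then contains all instances of T and 4 over $L(\Gamma)$. Being partitional is unaffected by extending or restricting the vocabulary. By Cl, for any theory $\Gamma$, every theory containing $\Gamma/K$ is partitional.

**Lemma A.7:** *Suppose that $\Gamma$ is partitional, or that the system is $\mathrm{HR}^C$ with $\{r,e\}\subseteq C$. If $\Diamond\exists x(Dx\wedge\theta)\in\Gamma$, then $\exists x\Diamond\theta\in\Gamma$.*

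**Proof:** In either case, $\Gamma$ and every theory containing $\Gamma/\Box$ contain all instances of T and of $D\varphi\Rightarrow\Box D\varphi$ over their vocabularies. The latter scheme is a case of 4 in the $K$-reading, and is KA in the $X$-reading.

By (M), $\Gamma/\Box\cup\{\exists x(Dx\wedge\theta)\}$ is consistent. By (Q), some theory $\Delta$ contains $\Gamma/\Box$, $Dc$, and $\theta(c)$, where $c\notin L(\Gamma)$. For each $p\in\Phi(\theta)$ we have $Dp\in\Gamma$, and hence $Dp\in\Delta$. So $\Delta$ contains $D\theta(c)$ and $\Box D\theta(c)$. It contains $\neg\Box\neg\theta(c)$ by T, and hence $\Box\neg\Box\neg\theta(c)$ by 5.

Let $\eta=\exists x\Diamond\theta$. By (M), $\Box\eta\in\Delta$. Since $D\eta\in\Gamma$, if $\Box\eta\notin\Gamma$ then 5 would put $\neg\Box\eta$ in $\Delta$. Thus $\Box\eta\in\Gamma$, and $\eta\in\Gamma$ by T. ∎

For the systems of Theorems 4.1 and 4.3, call $g$ *active* for $\Gamma$ if either $g$ is a guard for which the system includes GB, or $g=Dx$ and $\Gamma$ is partitional. Define $\Gamma R\Delta$ by three conditions:

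- **(R1)** $\Gamma/\Box\subseteq\Delta$.
- **(R2)** $L(\Gamma)\cap L(\Delta)=V(\Gamma)$.
- **(R3)** If $g$ is active for $\Gamma$, $p\in\Phi$, and $g(p)\in\Delta$, then $p\in V(\Gamma)$.

**Lemma A.8:** *The relation $R$ is adequate. Moreover, if $\Gamma R\Delta$, then:*

*(a) for $\mathrm{AX}_X^C$, and for $\mathrm{AX}_K^{C,B}$ with $ka\in B$, we have $A\sigma\in\Gamma$ iff $A\sigma\in\Delta$;*

*(b) if $\Gamma$ is partitional, then $\Gamma/K=\Delta/K$.*

**Proof:** For (N1), $\Gamma/\Box\cup\{\neg\varphi\}$ is consistent by (M). Extend it to a theory with vocabulary $V(\Gamma)$. Property (N3) is immediate, since extensions do not change which formulas are active.

For the first half of (N2), let $\Gamma'$ be given. If $Dc\notin\Gamma'$, then $\Gamma'/\Box=\Gamma/\Box$, and we take $\Delta'=\Delta$. Suppose that $Dc\in\Gamma'$. If $\Box\theta(c)\in\Gamma'$, then (M) puts $\Box\exists x\theta$ in $\Gamma'$, and hence in $\Gamma$. So $\exists x\theta\in\Delta$, and $\Delta\cup\{\theta(c)\}$ is consistent by (Q). Since $\Gamma'/\Box$ is closed under conjunction, $\Delta\cup\Gamma'/\Box$ is consistent. Extend it to a theory $\Delta'$ with vocabulary $L(\Delta)\cup\{c\}$. Then (R1) holds by construction, and (R2) and (R3) hold because $V(\Gamma')=V(\Gamma)\cup\{c\}$.

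For the second half, let $\Delta'$ be given. If $g(c)\notin\Delta'$ for every active $g$, take $\Gamma'=\Gamma$. Otherwise, fix an active $g$ with $g(c)\in\Delta'$, and let
$$\Sigma=\{\Diamond\chi:\chi\in\Delta'\text{ is over }V(\Gamma)\cup\{c\}\}.$$
By (M), any finite part of $\Sigma$ follows from a single member $\Diamond\theta(c)$. The sentence $\exists x(g\wedge\theta)$ is in $\Delta'$ and is over $V(\Gamma)$, so it is in $\Delta$. By (R1), $\Diamond\exists x(g\wedge\theta)\in\Gamma$. By GB or Lemma A.7, $\exists x\Diamond\theta\in\Gamma$. Thus $\Gamma\cup\Sigma$ is consistent by (Q).

Extend $\Gamma\cup\Sigma$ to a theory $\Gamma'$ with vocabulary $L(\Gamma)\cup\{c\}$. Since $\Diamond(c\vee\neg c)\in\Sigma$, we have $V(\Gamma')=V(\Gamma)\cup\{c\}$, which gives (R2) and (R3). If $\Box\varphi\in\Gamma'$ and $\varphi\notin\Delta'$, then $\Diamond\neg\varphi\in\Sigma$, which contradicts $\Box\varphi$ by (M). This gives (R1).

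For (a), the forward direction is KA. Conversely, let $A\sigma\in\Delta$ and $p\in\Phi(\sigma)$. Then $g(p)\in\Delta$ for some active $g$. In the $X$-reading this follows from DGPP; in the $K$-reading, existentially quantify the other primitive propositions of $A\sigma$. So $D\sigma\in\Gamma$ by (R3). In the $X$-reading this is the claim. In the $K$-reading, if $A\sigma\notin\Gamma$ then NKA$^*$ would put $\neg A\sigma$ in $\Delta$.

For (b), the instances of 4 in $\Gamma$ give $\Gamma/K\subseteq\Delta/K$. If $K\varphi\in\Delta$, then $Dp\in\Delta$ for each $p\in\Phi(\varphi)$, so $D\varphi\in\Gamma$ by (R3). Now 5 forces $K\varphi\in\Gamma$. ∎

In each of the following completeness proofs, extend the given consistent set to a theory. Unless we say otherwise, apply Lemma A.5 to the one-node network with this theory, using all agents, and let $S$ be the resulting set of nodes. By Lemma A.6, it suffices to define relations that satisfy (T1) and (T2) and put the structure in the required class. Soundness is Proposition A.4.

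**Proof of Theorem 4.1:** Put $v\in\mathcal K(u)$ iff $\Gamma_u/X\subseteq\Gamma_v$ and $\mathcal A(u)=\mathcal A(v)$. Then *ka* and (T1) hold. By Lemma A.8(a), $\mathcal K(u)$ contains the children of $u$, so (T2) holds. Axioms T and 4 give reflexivity and transitivity, respectively.

Suppose that $e\in C$ and $v,w\in\mathcal K(u)$. If $X\varphi\in\Gamma_v$, then $A\varphi\in\Gamma_u$. So 5 forces $X\varphi\in\Gamma_u$, and $\varphi\in\Gamma_w$. Thus $w\in\mathcal K(v)$. ∎

**Proof of Theorem 3.1:** Suppose that $\{r,e\}\subseteq C$. By Lemma A.7, no theory for $\mathrm{HR}^C$ contains the negation of an instance of GB with guard $A_ix$. So $\mathrm{HR}^C$ proves all these instances, and it is complete by Theorem 4.1.

Otherwise, let $\mathcal U$ be the class of structures such that

- *agpp* and the properties in $C$ hold;
- $\mathcal A_i(s)\subseteq\mathcal A_i(u)$ whenever $u\in\mathcal K_i(s)$;
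- $\exists xA_ix$ and $\exists x\neg A_ix$ are true everywhere, for every $i$.

This class is closed under pullbacks; for the last condition, apply Lemma A.1 to these pure sentences. By Corollary A.2 and the proof of Proposition A.4, $\mathrm{Core}^C$ and KA are sound for $\mathcal U$. FA$_X^*$ is valid because its antecedent is always false. Barcan$_X^*$ is valid because its antecedent makes the agent aware of $\forall xA_ix\Rightarrow\forall x\varphi$, which is then defined and vacuously true at every successor.

So every theorem of $\mathrm{HR}^C$ is valid in $\mathcal U$. Since $M_0\in\mathcal U$, sentence (1) is not provable. It is an instance of GB, so it is valid in $\mathcal N^C$. ∎

**Proof of Theorem 4.3:** Part (b) is proved exactly as part (a) with $B=\emptyset$, so we consider (a).

First note that, in a perfect network, the children of $u$ supply the witnesses for (T2). Indeed, let $\varphi$ be over $L(u)$, with $K\varphi\notin\Gamma_u$. If $D\varphi\in\Gamma_u$, some child contains $\neg\varphi$. Otherwise, Def gives $K\neg\top\notin\Gamma_u$, so $u$ has a child, and by (R2), $\varphi$ is undefined at every child.

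*Case 1: $e\notin C$.* Put $v\in\mathcal K(u)$ iff $\Gamma_u/K\subseteq\Gamma_v$ and, if $ka\in B$, $\mathcal A(u)=\mathcal A(v)$. This relation satisfies (T1), and it satisfies (T2) because it contains the edges. T and 4 give reflexivity and transitivity when required.

*Case 2: $e\in C$ and $C\ne\{e\}$.* For partitional $u$, let $[u]$ be the set of partitional $v$ such that $\Gamma_v/K=\Gamma_u/K$ and, if $ka\in B$, $\mathcal A(v)=\mathcal A(u)$. Put $\mathcal K(u)=[u]$. The instances of T in each $\Gamma_v$ give (T1). By Lemma A.8, $[u]$ contains the children of $u$, which gives (T2).

If $r\in C$, then T and Cl make every node partitional, and $\mathcal K$ is an equivalence relation. Otherwise $t\in C$, and we must treat the nonpartitional nodes $u$. If $u$ has no child, put $\mathcal K(u)=\emptyset$; then (T2) is vacuous by the observation above. If $u$ has a child, choose one, $u^*$, and put $\mathcal K(u)=[u^*]$. Axiom 4 gives $\Gamma_u/K\subseteq\Gamma_{u^*}/K$, and hence (T1).

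For (T2), suppose that $K\varphi\notin\Gamma_u$. If $D\varphi\notin\Gamma_u$, then $u^*$ is a witness. If $D\varphi\in\Gamma_u$, then $\neg K\varphi\in\Gamma_{u^*}$ by 5, and (T2) at $u^*$ provides a witness. Finally, $v\in\mathcal K(u)$ always implies $\mathcal K(v)=\mathcal K(u)$, so $\mathcal K$ is transitive and Euclidean. Lemma A.8(a) gives *ka* when required.

*Case 3: $C=\{e\}$ and $ka\notin B$.* Here we build the structure in rounds. We first show how to provide $i$-successors for a world $u$ with saturated theory $\Gamma$, without changing $\Gamma$.

If $K\neg\top\in\Gamma$, put $\mathcal K(u)=\emptyset$. By Def and (M), $\Gamma$ contains $K\varphi$ for every $\varphi$ over $L(\Gamma)$, so (T2) is vacuous.

Otherwise, for each $\varphi$ with $D\varphi\in\Gamma$ and $K\varphi\notin\Gamma$, choose a theory $\Delta_\varphi\supseteq\Gamma/K\cup\{\neg\varphi\}$ with vocabulary $V(\Gamma)$. There is at least one such $\varphi$, namely $\neg\top$. These theories are partitional, and they contain the same sentences of the form $K\chi$. For if $K\chi\in\Delta_\varphi$, then $KK\chi\in\Delta_\varphi$. Since $\chi$ is over $V(\Gamma)$, axiom 5 forces $KK\chi\in\Gamma$, so $K\chi$ belongs to all of them.

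In particular, $E=V(\Delta_\varphi)$ does not depend on $\varphi$. Let $\Delta_*$ be the restriction of one of these theories to sentences over $E$. It has the same $K$-sentences, and $L(\Delta_*)=V(\Delta_*)=E$. Since only $Dx$ is active, $\Delta_*R\Delta_\varphi$ for every $\varphi$.

Apply Lemma A.5, with $I=\{i\}$ and $N=\Phi-L(\Gamma)$, to the network with root $\Delta_*$ and children $\Delta_\varphi$. Let $U$ be the resulting set of nodes, and let $U_0\subseteq U$ consist of the original children. Add the nodes in $U$ as new worlds. Put $\mathcal K(u)=U_0$, and $\mathcal K(v)=U$ for $v\in U$.

By Cl and Lemma A.8(b), the theories in $U$ are partitional and have the same $K$-sentences. So (T1) and (T2) hold in $U$. At $u$, (T1) is clear, and the $\Delta_\varphi$ give (T2) when $D\varphi\in\Gamma$. When $D\varphi\notin\Gamma$, the sentence $\varphi$ mentions an element of $L(\Gamma)-V(\Gamma)$, and no such element occurs in $U$.

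Now start from a saturated extension of the given consistent set, obtained from Lemma A.5 with $I=\emptyset$. In each round, apply the step above to every existing world $u$ and agent $i$ for which $\mathcal K_i(u)$ is still unspecified, always using disjoint new worlds. The union over all rounds has Euclidean relations and satisfies (T1) and (T2). ∎

For arbitrary awareness sets without $K_i$, rule (M) must be replaced by Tr, and we need a different relation between theories.

**Proof of Theorem 4.2:** For a theory $\Gamma$, let
$$G(\Gamma)=\{p\in\Phi:g(p)\in\Gamma\text{ for some guard }g\},$$
$$\Gamma^\circ=\{\chi:\rho\leadsto\chi\text{ for some }\rho\in\Gamma\text{ over }G(\Gamma)\}.$$
If $A\sigma\in\Gamma$, then $\sigma$ is over $G(\Gamma)$, by existential generalization. If $\Gamma'$ extends $\Gamma$, then $G(\Gamma')\cap L(\Gamma)=G(\Gamma)$. The set $\Gamma^\circ$ is closed under conjunction and is nonempty, as it contains $A\top$ or $\neg A\top$. Because guards are pure, $\rho(c)\leadsto\chi(c)$ implies $\rho\leadsto\chi$.

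Define $\Gamma R\Delta$ iff $\Gamma^\circ\subseteq\Delta$ and $G(\Delta)\subseteq G(\Gamma)$. Since $g(p)\leadsto g(p)$, this implies $G(\Delta)=G(\Gamma)$. We show that $R$ is adequate.

Property (N3) is immediate. For (N1), let $A\varphi\in\Gamma$ and $X\varphi\notin\Gamma$. If $\Gamma^\circ\cup\{\neg\varphi\}$ were inconsistent, we would have $\vdash\chi\Rightarrow\varphi$ for some $\chi\in\Gamma^\circ$, and Tr would give $X\varphi\in\Gamma$. So this set extends to a theory with vocabulary $G(\Gamma)$, as required.

For the first half of (N2), let $\Gamma'$ be given. If $c\notin G(\Gamma')$, then $(\Gamma')^\circ=\Gamma^\circ$, and we keep $\Delta$. Otherwise, fix a guard $g$ with $g(c)\in\Gamma'$. Let $\chi(c)\in(\Gamma')^\circ$ arise from $\rho(c)\in\Gamma'$. Then $\exists x(g\wedge\rho)$ is in $\Gamma$ and is over $G(\Gamma)$, so $\exists x(g\wedge\chi)\in\Delta$. By (Q), $\Delta\cup(\Gamma')^\circ$ is consistent. Extend it to $\Delta'$ with vocabulary $L(\Delta)\cup\{c\}$. Then $G(\Delta')\subseteq G(\Delta)\cup\{c\}=G(\Gamma')$.

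For the second half, let $\Delta'$ be given. If $c\notin G(\Delta')$, keep $\Gamma$. Otherwise, fix a guard $g$ with $g(c)\in\Delta'$, and let
$$\Sigma=\{\neg\rho:\rho\text{ is over }G(\Gamma)\cup\{c\},\ \rho\leadsto\chi\text{ for some }\chi\text{ with }\neg\chi\in\Delta'\}.$$
This set contains $\neg\neg g(c)$. By the clause for disjunction, any finite part of it follows from a single member $\neg\rho(c)$, where $\rho(c)\leadsto\chi(c)$ and $\neg\chi(c)\in\Delta'$. If $\Gamma\vdash\rho(c)$, then $\forall x(g\Rightarrow\rho)\in\Gamma$ by (Q). But then $\forall x(g\Rightarrow\chi)\in\Delta$, so $\chi(c)\in\Delta'$, a contradiction.

Thus $\Gamma\cup\Sigma$ extends to a theory $\Gamma'$ with vocabulary $L(\Gamma)\cup\{c\}$, and $G(\Gamma')=G(\Gamma)\cup\{c\}=G(\Delta')$. If $\rho\in\Gamma'$ is over this set and $\rho\leadsto\chi$, then $\chi\in\Delta'$, since otherwise $\neg\rho\in\Sigma$. So $\Gamma'R\Delta'$, and $R$ is adequate.

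Suppose that $\Gamma R\Delta$. Any sentence $A\sigma$ or $X\sigma$ in either theory is over $G(\Gamma)=G(\Delta)$, using D0 for $X\sigma$. So clauses 1 and 2 in the definition of $\leadsto$ give the following.

1. $\Gamma$ and $\Delta$ contain the same sentences $A\sigma$, and $\Gamma/X\subseteq\Delta$.
2. If $t\in C$, then $\Gamma/X\subseteq\Delta/X$.
3. If $e\in C$, then $\Gamma/X=\Delta/X$.

In the perfect network, put $v\in\mathcal K(u)$ iff $(\Gamma_u,\Gamma_v)$ satisfies these three conditions. The first gives *ka* and (T1). Since $\mathcal K$ contains the edges, (T2) holds. The relation is reflexive if $r\in C$, by T. It is transitive if $t\in C$, by the second condition, and Euclidean if $e\in C$, by the third. ∎

It remains to show that the exception in Theorem 4.3(a) is necessary.

**Proof of Proposition 4.4:** Omitting the subscript 1, let
$$\eta=\exists y\bigl(Dy\wedge\forall x(Ax\Rightarrow(x\Leftrightarrow K(y\Rightarrow x)))\bigr),$$
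$$\zeta=\forall x\bigl(Ax\Rightarrow(Kx\vee K\neg x)\bigr)\Rightarrow(K\eta\vee K\neg\eta).$$

We first show that $\zeta$ is valid in $\mathcal N^{\{e\},\{ka\}}$. Suppose that its antecedent holds at $s$, and let $u,v\in\mathcal K(s)$. Then $u$ and $v$ have the same awareness set and agree on its quantifier-free members. Moreover, $\mathcal K(u)=\mathcal K(v)$, and this set contains both worlds. So a witness for $\eta$ at $u$ is defined at $v$ and is a witness there too. Since $\eta$ is pure, the consequent follows.

Now let $\mathcal U'$ be the class of structures that satisfy *agpp* and *ka* and validate all instances of 5 and Cl. Substitution maps instances of these axioms to instances, so $\mathcal U'$ is closed under pullbacks by Lemma A.1. No other axiom needs a relational condition. Hence $\mathrm{AX}_K^{\{e\},B}$ is sound for $\mathcal U'$, and it suffices to refute $\zeta$ in this class.

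For $b\in\{0,1\}$, let $W_b$ be the set of infinite binary sequences that are eventually $b$, and let $W=W_0\cup W_1$. Call $Z\subseteq W$ *basic* if membership in $Z$ depends on only finitely many coordinates. Choose distinct primitive propositions $p_Z$, for $Z$ basic, and $q_w$, for $w\in W$.

The worlds are $s$ and the pairs in $W\times\{0,1\}$. The vocabulary of $s$ consists of the $p_Z$, all false there. The vocabulary of $(w,b)$ consists of the $p_Z$ and the $q_z$ with $z\in W_b$. At $(w,b)$, $p_Z$ is true iff $w\in Z$, and $q_z$ is true iff $w=z$. All awareness sets are generated by the $p_Z$. Writing $\mathbf 0$ for the all-zero sequence, put
$$\mathcal K_1(w,b)=W\times\{b\},\qquad\mathcal K_1(s)=\{(\mathbf 0,0),(\mathbf 0,1)\}.$$
The other agents have empty relations.

Clearly *agpp*, *ka*, and Cl hold, and 5 needs checking only for agent 1 at $s$. Let $\varphi$ be over $L(s)$ and false at $(\mathbf 0,b)$. Choose $m$ so that every $Z$ with $p_Z\in\Phi(\varphi)$ depends only on the first $m$ coordinates, and let $f$ flip all later coordinates. The maps
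$$(w,b)\mapsto(f(w),1-b),\qquad p_Z\mapsto p_{f(Z)},\qquad q_z\mapsto q_{f(z)}$$
give an isomorphism between the two copies of $W$, and they fix $\varphi$. So $\varphi$ is false somewhere in each copy, and $K\neg K\varphi$ holds at $s$. Thus the structure is in $\mathcal U'$.

The two copies are identical when restricted to the $p_Z$. So the two successors of $s$ agree on quantifier-free sentences over $L(s)$, and the antecedent of $\zeta$ holds at $s$. Also, $\eta$ holds at $(\mathbf 0,0)$, with witness $q_{\mathbf 0}$.

Suppose that $\psi$ were a witness for $\eta$ at $(\mathbf 0,1)$, and let $Y=\{w:\psi\text{ is true at }(w,1)\}$. For each basic $Z$, we would have $\mathbf 0\in Z$ iff $Y\subseteq Z$, and this forces $Y=\{\mathbf 0\}$. But sentences beginning with a modal operator have constant truth value on $W\times\{1\}$. So, by induction on $\psi$, the set $Y$ differs from some basic set by a finite subset of $W_1$. A basic set containing $\mathbf 0$ contains infinitely many members of $W_0$, so $Y\ne\{\mathbf 0\}$. Hence $\eta$ is false at $(\mathbf 0,1)$, and $\zeta$ is false at $s$. ∎
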